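\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Col}{\mathrm{Col}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{The attracting critical loci of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loss function $L$ of a deep network has saddle points at which the Hessian has no negative eigenvalue. Cooper found explicit families of critical points, the star locus $S$ and the core locus $C\subset S$. She asked whether $C$ can attract a set of initializations of positive measure, and more generally which degenerate critical points can. We study these questions for gradient flow with analytic activations. We prove that $S$ and $C$ are never attracting, for any depth, widths and data. Both lie in the locus of critical networks with constant output. For very wide deep networks with increasing nonpolynomial activation $\sigma$ and generic labels, this larger locus is attracting if and only if $\sigma'$ has a zero. Finally, we treat all critical points of a $\tanh$ network with $d$ parameters and more than $4d$ generic data points. At any depth, almost every bounded trajectory converges exponentially fast to a local minimum. No strict saddle assumption is made, and the conclusion fails for some nongeneric labels.
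\end{abstract}

\maketitle

\section{Introduction}

Gradient methods almost never converge to a critical point at which the Hessian has a negative eigenvalue. This is often given as the reason that training does not stop at saddle points. For deep networks the explanation is incomplete, because their loss functions have many saddles with positive semidefinite Hessian. Such a saddle can capture an open set of trajectories, as the origin does for $x^3+y^3$.

Following Cooper \cite{cooper}, call a set of critical points \emph{attracting} if the initializations from which gradient flow converges to one of its points have positive Lebesgue measure. Our aim is to decide which critical loci of a deep network are attracting.

\subsection{Previous results}

Avoidance of strict saddles, meaning those with a negative Hessian eigenvalue, was proved in \cite{lee,panageas}, and efficient escape from them in \cite{jin}. This approach has been applied to deep linear networks \cite{bah} and shallow ReLU networks \cite{cheridito}.

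Cooper \cite{cooper} showed that it cannot suffice for deep nonlinear networks. She constructed the star locus $S$ and the core locus $C$, and showed that on $C$ the Hessian vanishes except in the output bias. She left open whether $C$ is attracting, and asked which attracting degenerate critical points actually occur. Other degenerate critical points come from duplicating neurons \cite{fukumizu,petzka}. Suboptimal local minima can also exist at large width \cite{dls}, and narrow ReLU networks can collapse to a constant function \cite{lu}.

The closest general result is due to Achour, Hryniewicz and Westdickenberg \cite{achour}. They prove avoidance of a saddle whose leading Taylor form has isolated critical points on the sphere, with positive index at those of nonnegative value. On the core locus these critical points are not isolated.

We rely on the recent proof of the non-oscillation conjecture for gradient trajectories, in the preprints of Ding \cite{ding} and of Do, Jentzen and Kuckuck \cite{djk}. That theorem concerns one trajectory at a time and does not estimate the measure of a basin.

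\subsection{Our contribution}

Throughout, the activation $\sigma$ is real analytic. We first settle the question about the core.

\medskip\noindent
{\bf Theorem \ref{star}.} For every depth, all widths and every data set, the star locus and the core locus are not attracting.

\medskip
The star locus lies in the \emph{collapse locus} $\Col$, the set of critical points at which the network is constant on the data. This is the highest critical level of $L$. Whether it is attracting depends on $\sigma$.

\medskip\noindent
{\bf Theorem \ref{collapse}.} Suppose that $\sigma'$ has no zero, or just one zero which is simple, and that the inputs are not all equal. For every depth, all widths and almost all labels, $\Col$ is not attracting.

\medskip
This covers $\tanh$, the logistic function, softplus, GELU and SiLU. For increasing activations there is a converse, which applies for example to $s-\tanh s$.

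\medskip\noindent
{\bf Theorem \ref{flat}.} Let $\sigma$ be increasing and nonpolynomial, with $\sigma(0)=0$, and suppose that $\sigma'$ has a zero. Take a very wide network of depth at least $4$, distinct inputs, and labels none of which equals their mean. Then an open set of initializations converges to saddle points in $\Col$.

\medskip
Our main result treats the whole critical locus, when there are enough data.

\medskip\noindent
{\bf Theorem \ref{main}.} Consider a $\tanh$ network of any depth and widths, with $d$ parameters and $n>4d$ data points. For almost all inputs and labels, and almost every initialization, gradient flow either tends to infinity or converges exponentially fast to a local minimum.

\medskip
Theorem \ref{special} shows that the labels must be generic in Theorems \ref{collapse} and \ref{main}. For special labels, $\tanh$ networks have attracting saddles arbitrarily close to the core.

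\subsection{Outline of paper}

Section \ref{setting} fixes notation. Section \ref{typicalsec} shows that the limit of a typical trajectory is generic in every direction in which the curvature of $L$ is $o(1/t)$. The proofs of avoidance then consist in finding such directions, starting from the output layer. Section \ref{deep} does this for networks of all sizes, and Section \ref{under} for underparameterized ones. Section \ref{wide} constructs attracting saddles, and Section \ref{discussion} compares the results.

\section{Setting and notation}\label{setting}

A network of depth $\ell\ge2$ and widths $m_0,\dots,m_\ell$ has parameters $\theta=(M_k,b_k)_{k\le\ell}\in\R^d$. It computes
\[
h_0=x,\qquad z_k=M_kh_{k-1}+b_k,\qquad h_k=\sigma(z_k),\qquad f_\theta(x)=z_\ell ,
\]
where $\sigma:\R\to\R$ is analytic. Given data $(x_\alpha,y_\alpha)_{\alpha\le n}$, put
\[
F(\theta)=(f_\theta(x_\alpha))_\alpha,\qquad L(\theta)=|F(\theta)-y|^2,\qquad H=\nabla^2L .
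\]
The flow of $\dot\theta=-\nabla L$ is $\phi_t$. A saddle is a critical point which is not a local extremum. The function
\[
\nu(\theta)=\max\{|\nabla L(\theta)|,\,-\lambda_{\min}(H(\theta))\}
\]
vanishes exactly at the critical points with positive semidefinite Hessian. We write $\lesssim$ for inequality up to a constant factor.

\subsection{Critical loci}

For a tuple $u=(u_\alpha)$ indexed by the data, $\bar u$ is its mean and $u^\circ=(u_\alpha-\bar u)_\alpha$. The best constant predictor has loss $L_0=|y^\circ|^2$. At a critical point, varying the last layer shows that $F-y$ is orthogonal to $F$ and to constant tuples, so $L=L_0-|F^\circ|^2$. Hence
\[
\Col=\{\nabla L=0,\ F^\circ=0\}
\]
is the highest critical level, and is a union of components of the critical locus.

Suppose $\sigma(0)=0$. The star locus $S$ is the union, over $1\le k<\ell$, of the spaces
\[
S_k=\{M_\ell=M_k=0,\quad b_k=\dots=b_{\ell-1}=0,\quad b_\ell=\bar y\}.
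\]
The core $C$ consists of the points of some $S_k$ at which a further matrix $M_j$, $k<j<\ell$, vanishes. (In \cite{cooper}, $b_\ell$ is printed as the sum of the labels. Criticality requires the mean.) On $S$ we have $M_\ell=0$ and $h_{\ell-1}=0$.

\subsection{Tame geometry}

Definable means definable in $\R_{\rm an}$, with analytic functions tacitly restricted to a large ball. We use cell decomposition, definable choice and curve selection freely \cite{dm}, together with the following theorems.

\begin{itemize}
\item[(A)] \cite{loj} An analytic gradient trajectory $\theta(t)$ which does not tend to infinity converges to a critical point $p$. For some $c>0$, we have $L(\theta(t))-L(p)\lesssim t^{-1-c}$ and $|\theta(t)-p|\lesssim (L(\theta(t))-L(p))^c$.

\item[(B)] \cite[Theorem 1.1]{djk} The set of times at which a gradient trajectory of a definable $C^1$ function lies in a given definable set is a finite union of points and intervals. The trajectory may be unbounded.

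\item[(C)] \cite[\S1]{kp} A definable family of subsets of $\R^N$ can be partitioned into finitely many definable families with the following property. Any two points $a,b$ of one member are joined within it by an arc of length at most $k_N|a-b|$, where $k_N$ depends only on $N$.

\item[(D)] \cite{paw} Let $g(y,\eps)$ be bounded and definable, for $y$ in an open set and small $\eps>0$. For some integer $k\geq1$ and $y$ in a smaller nonempty open set, $g(y,\eps^k)$ extends analytically to $\eps=0$.
\end{itemize}

\section{Typical trajectories}\label{typicalsec}

In this section $L$ may be any analytic function on $\R^d$. Fix a bounded trajectory $\theta(t)$ with limit $p$. Put $\tau=\log t$, and denote $d/d\tau$ by a prime or by $\partial$.

The curve $(\theta(t),t)$ is a gradient trajectory of $t-L(\theta)$. By (B) and cell decomposition, the germs at infinity of the functions $g(\theta(t),t)$, with $g$ definable, form a field $\mathcal H$ closed under differentiation. Each element has eventually constant sign, so each is eventually monotone. If $g\in\mathcal H$ has a finite limit, then $g'$ is integrable in $\tau$ and all $\tau$-derivatives of $g$ tend to zero. If $g\neq0$, then $g'/g$ and $\tau^{-1}\log|g|$ have the same limit in $[-\infty,\infty]$.

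By definable choice,
\[
tH(\theta(t))=\sum_i\mu_ie_ie_i^T,
\]
with eigenvalues $\mu_i$ and orthonormal eigenvectors $e_i$ over $\mathcal H$. Put $\kappa_i=\lim\mu_i\in[-\infty,\infty]$, and define the \emph{neutral space}
\[
E=\operatorname{span}\{e_i(\infty):\kappa_i=0\}.
\]

\begin{theorem}\label{typical}
Let $\mathcal A$ be a countable family of analytic functions on $\R^d$. For almost every initialization whose trajectory is bounded:
\begin{itemize}
\item[(a)] every $\kappa_i$ is nonnegative;
\item[(b)] if $\psi\in\mathcal A$ and $\psi(p)=0$, then $d\psi_p$ vanishes on $E$.
\end{itemize}
\end{theorem}

If either statement fails, the linearized flow contracts too little for a set of positive measure to converge as it does. The difficulty is to pass from the linearized flow to differences of trajectories when some $\mu_i$ are unbounded. We do this with a differential inequality of higher order.

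\subsection{The variational equation}

In the frame $(e_i)$, the variational equation $v'=-tHv$ becomes
\begin{equation}\label{frame}
g'=-\operatorname{diag}(\mu_i)\,g+\Omega g .
\end{equation}
Here $\Omega$ is integrable and tends to zero with all its derivatives, and each difference $\mu_i-\mu_j$ has eventually constant sign. Under these conditions Levinson's theorem \cite[Theorem 1.3.1]{eastham} gives a basis of solutions of the form
\begin{equation}\label{levinson}
(e_i+o(1))\exp\Big(-\int^\tau\mu_i\Big).
\end{equation}

Let $A$ be a symmetric matrix. Call $\omega\in\R^r$, $0\le r\le d$, \emph{admissible} if $|\omega_j|\ge1$ and $|\omega_j|\le2|\omega_{j+1}|$. For a curve $u(\tau)$ in $\R^d$, set
\[
u_0=u,\qquad u_k=(\partial+A)\prod_{j<k}\Big(1+\frac{\partial}{\omega_j}\Big)u\quad(1\le k\le r+1),\qquad
\|u\|^2=\sum_{k=0}^{r+1}|u_k|^2 .
\]
If $\omega$ depends on $\tau$, the product is expanded as though $\omega$ were constant.

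Put $w_0=w_1=1$ and $w_j=|\omega_1\cdots\omega_{j-1}|^{-1}$. These weights are nonincreasing. The coefficient of $\partial^j$ in $u_k$ is $O(w_j)$, and that of $\partial^k$ is $\pm w_k$. Therefore
\begin{equation}\label{norm}
\|u\|\asymp\sum_{j=0}^{r+1}w_j|u^{(j)}|,
\end{equation}
with constants depending only on $d$ and a bound for $A$. Changing $A$ and the numbers $\log|\omega_j|$ by at most a small $\eta$ changes each $u_k$ by $O(\eta)\|u\|$.

To a bounded trajectory we attach the following data. The vector $\omega(\tau)$ lists the $\mu_i$ with $|\kappa_i|=\infty$, in order of increasing modulus. The matrix $A$ has eigenvectors $e_i(\infty)$, with eigenvalue $a_i=\kappa_i$ if $\kappa_i$ is finite and $a_i=1$ otherwise. Since $1\le|\omega_j|\lesssim t$ eventually, $\omega_j'/\omega_j$ has a limit in $[0,1]$.

\begin{lemma}\label{tangent}
With these data, $|v_{r+1}|\le o(1)\|v\|$ as $\tau\to\infty$, uniformly over solutions $v$ of the variational equation.
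\end{lemma}

\begin{proof}
The frame converges and its derivatives tend to zero. By \eqref{norm}, it is therefore enough to show that each $(\partial+a_i)\prod_j(1+\partial/\omega_j)g_i$ is $o(\sum w_j|g^{(j)}|)$.

Suppose $\kappa_i$ is finite. By \eqref{frame}, $(\partial+a_i)g_i$ is a linear form in $g$ whose coefficients tend to zero with all derivatives. The coefficient of $\partial^j$ in the product of the other factors is $O(w_j)$, and the estimate follows.

Suppose $\kappa_i$ is infinite. Then $g_i+g_i'/\mu_i=(\Omega g)_i/\mu_i$, and every derivative of $1/\mu_i$ is $O(1/|\mu_i|)$. Differentiating $j$ times gives
\[
|g_i^{(j)}+g_i^{(j+1)}/\mu_i|\lesssim|\mu_i|^{-1}\sum_{s\le j}|g^{(s)}|.
\]
In the product of the factors other than $1+\partial/\mu_i$, the coefficient of $\partial^j$ is again $O(w_j)$. Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lyap}
Let $\gamma\in\R$ be such that $A+\gamma$ is invertible, and put
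\[
Q(u)=-\langle(A+\gamma)u_0,u_0\rangle-\sum_{k=1}^r\frac{|u_k|^2}{\omega_k}.
\]
There are $\eps,c>0$ with the following property. Suppose $\omega(\tau)$ is admissible, $|\omega_j|\ge1/\eps$, $|\omega_j'|\le2|\omega_j|$, and $|u_{r+1}|\le\eps\|u\|$. Then
\[
(e^{-2\gamma\tau}Q(u))'\ge c\,e^{-2\gamma\tau}\|u\|^2 .
\]
\end{lemma}

\begin{proof}
We have $u_0'=u_1-Au_0$. For $1\le k\le r$ we have $u_k'=\omega_k(u_{k+1}-u_k)+O(\|u\|)$, where the error comes from differentiating the coefficients. Put $U_0=(A+\gamma)u_0$ and $U_k=u_k$ for $k\ge1$. Up to $O(\eps\|u\|^2)$, the quantity $Q'-2\gamma Q$ equals
\[
2\sum_{k=0}^r\langle U_k,U_k-U_{k+1}\rangle
=|U_0|^2+\sum_{k=0}^r|U_{k+1}-U_k|^2-|U_{r+1}|^2 .
\]
The first two terms form a positive definite quadratic form in $(u_0,\dots,u_{r+1})$. The last has modulus at most $\eps^2\|u\|^2$.
\end{proof}

\subsection{Measure zero}

\begin{proof}[Proof of Theorem \ref{typical}]
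Suppose that on a set $X$ of initializations of positive measure either (a) fails, or (a) holds and (b) fails for a fixed $\psi$. We call these case (a) and case (b). We work at times $\tau\ge\tau_0$. To \emph{shrink} will mean to replace $X$ by a subset of positive measure and to increase $\tau_0$.

\smallskip\noindent\emph{Step 1: uniformity.}
Shrink so that all trajectories lie in one ball and $|\phi_t(q)-p(q)|\lesssim t^{-c_0}$ uniformly for $q\in X$, with $c_0>0$. Arrange also that $r$, $s=\dim E$, the signs of the $\omega_j$ and their positions in the ordered spectrum do not depend on $q$, and that $\omega$ is $C^1$ and ordered by modulus for $\tau\ge\tau_0$. By the theorems of Lusin and Egorov, we may assume that $p(q)$ and $A(q)$ are continuous on $X$. We may also assume uniform convergence in Lemma \ref{tangent}, and for $\omega_j$, $\omega_j'/\omega_j$ and the first $r+1$ derivatives of the trajectory.

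Choose $q_0\in X$ all of whose neighborhoods meet $X$ in positive measure. From now on $A=A(q_0)$. We next choose $\gamma$ with $A+\gamma$ invertible.

In case (a), we may have shrunk so that $\min_i\kappa_i\le-c_1<0$ on $X$. Take $0<\gamma<c_1$.

In case (b), $A$ is positive semidefinite with kernel $E(q_0)$. Complete $\psi$ by linear functions to a map $\Gamma:\R^d\to\R^s$ whose differential at $p(q_0)$ is injective on $\ker A$. Take $\gamma=-\delta$, with $0<\delta<c_0/(2s)$ so small that
\begin{equation}\label{gamma}
|\Gamma(\theta+u)-\Gamma(\theta)|\gtrsim|u|\quad\text{if }\langle Au,u\rangle\le\delta|u|^2
\end{equation}
and $\theta,\theta+u$ are near $p(q_0)$. Let $\eps$ be given by Lemma \ref{lyap}.

\smallskip\noindent\emph{Step 2: from tangent vectors to differences.}
Let $\Psi_{t,\omega}(\theta)=(\theta_0,\dots,\theta_{r+1})$ be computed from the trajectory which passes through $\theta$ at time $t$. This map is analytic in $\theta$ and polynomial in $t$ and the $1/\omega_j$. Its first component is $\theta$, and its differential sends a solution $v$ of the variational equation to $(v_0,\dots,v_{r+1})$. With $N=d(r+2)$, consider the definable set
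\[
Y=\{(\theta,t,\omega): |v_{r+1}|\le(\eps/k_N)\|v\|\text{ for every }v\}.
\]
Apply (C) to the images under $\Psi_{t,\omega}$ of the fibers of $Y$, and integrate the defining inequality along the resulting arcs. This partitions $Y$ into finitely many definable parts. Whenever two points of one part have the same $(t,\omega)$, the difference $u$ of their trajectories satisfies
\begin{equation}\label{secant}
|u_{r+1}|\le\eps\|u\|
\end{equation}
at time $t$.

Shrink $X$ into a small neighborhood of $q_0$. By Lemma \ref{tangent}, there is a small $\eta>0$ such that
\[
(\phi_t(q),t,e^\lambda\omega(q,\tau))\in Y\qquad\text{for } q\in X,\ \tau\ge\tau_0,\ \lambda\in[0,\eta]^r,
\]
where $e^\lambda$ acts coordinatewise. The parts of $Y$ induce a definable family of partitions of $[0,\eta]^r$, indexed by $(\theta,t)$. Their boundaries have dimension less than $r$, so they meet $O(J^{r-1})$ of the $J^r$ cubes of a regular grid, uniformly in the family \cite[Chapter 5]{yc}. For a fixed large $J$, some grid cube therefore lies in a single part.

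For each cube and each part, this is a definable condition on $(\theta,t)$. By (B), we may shrink so that one cube and one part work for all $q\in X$ and $\tau\ge\tau_0$. Let this cube have center $\lambda_0$ and side $2\eta_1$.

Call $q,\tilde q\in X$ \emph{close up to $\tau_*$} if
\[
|\log(\omega_j(q,\tau)/\omega_j(\tilde q,\tau))|\le\eta_1\qquad\text{for all $j$ and }\tau\in[\tau_0,\tau_*].
\]
Then $u=\phi_t(q)-\phi_t(\tilde q)$ satisfies \eqref{secant} on this interval, with the data $A$ and $e^{\lambda_0}\omega(q,\tau)$. So Lemma \ref{lyap} applies to $u$. If $r=0$, no cube is needed and all pairs are close.

\smallskip\noindent\emph{Step 3: there are few classes.}
Given $\eta_2>0$, shrink so that each $\omega_j'/\omega_j$ stays within $\eta_2$ of a constant $\varrho_j$. The functions $\log|\omega_j|-\varrho_j\tau$ are then $\eta_2$-Lipschitz, and are uniformly bounded at $\tau_0$. Round their values down to multiples of $\eta_1/4$, at times spaced $\eta_1/(4\eta_2)$ apart. Points with the same record up to $\tau_*$ are close up to $\tau_*$, and there are $O(3^{4r\eta_2\tau_*/\eta_1})$ records. For small $\eta_2$, this divides $X$ into $O(e^{|\gamma|\tau_*/2})$ classes of mutually close points, for every $\tau_*$.

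\smallskip\noindent\emph{Step 4: each class is thin.}
Choose $q_1\in X$ all of whose neighborhoods meet $X$ in positive measure. Let $W$ be spanned by solutions \eqref{levinson} along its trajectory: one with least $\kappa_i$ in case (a), and those with $\kappa_i=0$ in case (b). Every nonzero $v\in W$ has $e^{-\gamma\tau}|v|\to\infty$. By Lemma \ref{lyap}, $e^{-2\gamma\tau}Q(v)$ increases to $+\infty$. By compactness of the unit sphere, $Q$ is positive definite on $W$ at some time $\tau_1$.

Identify $W$ with its space of initial values. By smooth dependence on initial conditions, $Q(u)(\tau_1)\gtrsim|q-\tilde q|^2$ whenever $q,\tilde q\in X$ are near $q_1$ and $q-\tilde q\in W$. If these points lie in one class, Lemma \ref{lyap} gives
\begin{equation}\label{expand}
Q(u)(\tau_*)\gtrsim e^{2\gamma\tau_*}|q-\tilde q|^2 .
\end{equation}
Consider the part of a class which lies near $q_1$ in a fixed translate of $W$.

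In case (a), $Q(u)$ is bounded, so this part has diameter $O(e^{-\gamma\tau_*})$. All the classes together have length $O(e^{-\gamma\tau_*/2})$.

In case (b), the $\omega_j$ are positive, so $Q(u)\le\delta|u|^2-\langle Au,u\rangle$. By \eqref{gamma} and \eqref{expand}, the restriction of $\Gamma\circ\phi_t$ to this part, at $t=e^{\tau_*}$, has an inverse with Lipschitz constant $O(e^{\delta\tau_*})$. Its image lies in a box of volume $O(e^{-c_0\tau_*})$, because $\psi(p(q))=0$. All the classes together have $s$-dimensional measure $O(e^{(s\delta+\delta/2-c_0)\tau_*})$.

Both bounds tend to zero. By Fubini's theorem $X$ is null near $q_1$, a contradiction.
\end{proof}

\subsection{Consequences for networks}

Let $\mathcal A$ be the smallest ring, closed under partial derivatives, which contains $L$, the coordinates, and the functions $\theta\mapsto\sigma^{(s)}(z_{kj}(x))$ with $x$ a data point or a rational point. It is countable. Call a bounded nonconstant trajectory \emph{typical} if it satisfies Theorem \ref{typical} for this $\mathcal A$. Typical trajectories have the following properties.
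\begin{itemize}
\item[(T1)] $\nu(\theta(t))=o(1/t)$. In particular $\nu(p)=0$.
\item[(T2)] If $v(t)\to v$ and $H(v(t),v(t))=o(1/t)$ along the trajectory, then $v\in E$. In particular, if $v$ is a continuous vector field with $|H(v,v)|\lesssim\nu$ near $p$, then $v(p)\in E$.
\item[(T3)] If $\psi\in\mathcal A$ has nonzero derivative at $p$ along a vector in $E$, then $\psi(p)\ne0$.
\item[(T4)] If $V\subset E$ is spanned by integer vectors, then every $\psi\in\mathcal A$ which vanishes at $p$ vanishes on $p+V$.
\end{itemize}
Indeed, (T1) and (T2) follow from (a) and from $t|\nabla L|=|\theta'|\to0$. Property (T3) restates (b). For (T4), apply (b) repeatedly to the derivatives of $\psi$ along $V$.

\section{Deep neural networks}\label{deep}

The results of this section hold for all widths and all numbers of data points.

\subsection{Star locus}

\begin{theorem}\label{star}
For every data set, the critical points with $M_\ell=0$ and $h_{\ell-1}^\circ=0$ do not form an attracting set. In particular, $S$ and $C$ are not attracting. If $\inf L<L_0$, then the set of all critical points with $M_\ell=0$ is not attracting.
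\end{theorem}

\begin{proof}
Suppose that a typical trajectory has a limit $p$ with $M_\ell=0$. Then $R=(M_\ell,b_\ell-\bar y)$ tends to zero. Regard $R$ as a vector in $\R^d$ with zero entries in the other layers. Write
\[
\Lambda=L-L_0=P_1+P_2,
\]
where $P_1$ is linear in $R$ and $P_2=|F-\bar y|^2$ is quadratic in $R$. Along the trajectory $\Lambda>0$, and by (A) we have $\Lambda'/\Lambda\to-\kappa$ with $1<\kappa\le\infty$. We first show that $\kappa=\infty$.

Suppose $\kappa<\infty$. Then
\[
|\dot\theta|^2=-\dot\Lambda\sim\frac{\kappa\Lambda}{t},\qquad
H(\dot\theta,\dot\theta)=\frac{\ddot\Lambda}2\sim\frac{\kappa(\kappa+1)\Lambda}{2t^2}.
\]
In particular $|R|\le\int_t^\infty|\dot\theta|\lesssim\sqrt{t\Lambda}$. Put $G=\langle\nabla L,R\rangle=\Lambda+P_2$, so that $|R|^2=2\int_t^\infty G$. Since $\int_t^\infty\Lambda\sim t\Lambda/(\kappa-1)$, the limit $\rho\ge0$ of $P_2/\Lambda$ is finite, and
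\[
|R|^2\sim\frac{2(1+\rho)}{\kappa-1}\,t\Lambda .
\]
Now $(R/|R|)'\to0$ and $|R|'/|R|\to-(\kappa-1)/2$. Hence $|\dot R|^2\sim(1+\rho)(\kappa-1)\Lambda/(2t)$. Differentiating $G$ gives
\[
H(R,\dot\theta)=\dot G+|\dot R|^2\sim-\frac{(1+\rho)(\kappa+1)\Lambda}{2t}.
\]
Finally, $H(R,R)=2P_2$. So the matrix of $H/\Lambda$ on the pair $(R,t\dot\theta)$ converges to
\[
\begin{pmatrix}2\rho&-\frac12(1+\rho)(\kappa+1)\\[2pt]-\frac12(1+\rho)(\kappa+1)&\frac12\kappa(\kappa+1)\end{pmatrix}.
\]
Its determinant is negative, because $(1+\rho)^2(\kappa+1)>4\rho\kappa$. Both vectors have squared length $O(t\Lambda)$. Thus $\lambda_{\min}(H)\le-c/t$ for some $c>0$, contradicting (T1).

So $\kappa=\infty$, and by (A) the trajectory converges faster than any power of $t$. By (T2), every $v$ with $H(p)(v,v)=0$ lies in $E$.

Suppose $h_{\ell-1}^\circ=0$ at $p$. Adding a matrix $N$ to $M_\ell$ and $-N\bar h_{\ell-1}$ to $b_\ell$ does not change $F$, so this direction lies in $E$. This contradicts (T3) for the entries of $M_\ell$, and proves the first assertion.

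In general $L=L_0$ on $\{R=0\}$, so all directions in this space lie in $E$. By (T4), $\nabla L$ vanishes on $\{R=0\}$. Since $L$ is convex in $R$, it follows that $L\ge L_0$ everywhere. This proves the last assertion.
\end{proof}

The proof uses only that the output is an affine function of analytic features. It therefore applies to any analytic architecture with an affine output layer.

\subsection{Generic labels}

To go beyond the last layer we differentiate with respect to the labels. The argument is in the spirit of Teissier's idealistic Bertini theorem \cite{teissier}.

\begin{lemma}\label{labels}
Fix the network, the inputs, and a countable family $\mathcal B$ of analytic functions on $\R^d$. For almost every $y$, the following hold at every $p$ with $\nu(p)=0$, where $T=\im DF(p)$.
\begin{itemize}
\item[(i)] $T=DF(p)\,\Xi$, where $\Xi$ is the intersection of the spaces $\ker d\psi_p$ over all $\psi\in\mathcal B$ with $\psi(p)=0$.
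\item[(ii)] For $\theta$ near $p$ and bounded $v$, with $\nu$ and $H$ evaluated at $\theta$,
\[
\dist(DF(\theta)v,T)^2\lesssim\nu\,(|H(v,v)|+\nu).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may restrict $p$ to a ball. In (i) we may also take $\mathcal B$ finite, since finitely many kernels suffice to cut out $\Xi$. The set of bad $y$ is then definable. If it is not null, it contains an open set on which a bad point $p(y)$ can be chosen analytically, with the same functions of $\mathcal B$ vanishing throughout in (i). Write $\partial_\eta$ for the derivative in $y$ in the direction $\eta$.

(i) Put $\xi=\partial_\eta p\in\Xi$. Differentiating $\nabla L=0$ gives $H\xi=2DF^T\eta$. If $\eta\perp DF(p)\Xi$, then $H(\xi,\xi)=0$. As $H$ is positive semidefinite, $H\xi=0$, so $\eta\perp T$. Thus $p(y)$ is not bad.

(ii) For each small $\eps>0$, choose definably a point $\theta$ within $\eps$ of $p$, a vector $v$ with $|v|\le1$, and a number $\tilde\nu>\nu(\theta)$, such that
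\begin{equation}\label{bad}
\tilde\nu\,(|H(v,v)|+\tilde\nu)<\eps\dist(DF(\theta)v,T)^2 .
\end{equation}
Apply (D), replacing $\eps$ by a power and shrinking the open set. Then $\theta(y,\eps)$ is analytic up to $\eps=0$, and $\tilde\nu$ is a power of $\eps$ times a nonvanishing analytic function. Consequently, if an analytic function of $(y,\eps)$ is $O(\tilde\nu)$, then so are its derivatives in $y$.

We have $\nabla L(\theta)=O(\tilde\nu)$. Integrating in $\eps$ gives $L(\theta)-L(p)=O(\tilde\nu)$, and differentiating this in $y$ gives $F(\theta)-F(p)=O(\tilde\nu)$. Now fix $y$ and a unit vector $\eta\perp T$, and put $\xi=\partial_\eta\theta$. Differentiating the first and third of these estimates yields
\[
H\xi=2DF(\theta)^T\eta+O(\tilde\nu),\qquad \langle\eta,DF(\theta)\xi\rangle=O(\tilde\nu).
\]
Hence $H(\xi,\xi)=O(\tilde\nu)$. The Cauchy--Schwarz inequality for the positive definite form $H+\tilde\nu I$ now gives
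\[
\langle\eta,DF(\theta)v\rangle^2\lesssim H(\xi,v)^2+\tilde\nu^2\lesssim\tilde\nu\,(|H(v,v)|+\tilde\nu).
\]
Summing over an orthonormal basis of $T^\perp$ contradicts \eqref{bad}.
\end{proof}

\subsection{Collapse locus}

\begin{theorem}\label{collapse}
Suppose that $\sigma'$ has no zero, or just one zero which is simple, and that the inputs are not all equal. Then for almost every $y$ the locus $\Col$ is not attracting. Equivalently, almost every bounded trajectory ends with loss strictly below $L_0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{labels} with the entries of $F^\circ$ as $\mathcal B$. Suppose that a typical trajectory converges to $p\in\Col$. By (i), $T$ consists of constant tuples. So (ii) gives, near $p$,
\begin{equation}\label{const}
|(DF\,v)^\circ|^2\lesssim\nu\,(|H(v,v)|+\nu).
\end{equation}
We prove by descending induction on $k$ that, at $p$, the Jacobian $J_k=\partial f/\partial z_k$ is nonzero and is the same at all data points. This is clear for $k=\ell$. Assume it for $k$.

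Suppose that a bounded vector field $v$ fixes the parameters above layer $k$ and moves $z_k(x_\alpha)$ with velocity $g_\alpha^\circ\,e$. Here $g$ is a scalar tuple and $e$ is a vector, both continuous in $\theta$, with $J_ke\ne0$ at $p$. Then $|(DF\,v)^\circ|\gtrsim|g^\circ|$ near $p$, so
\begin{equation}\label{g}
|g^\circ|^2\lesssim\nu\,(|H(v,v)|+\nu).
\end{equation}
We use this twice for each index $j\le m_{k-1}$.

First take $g=h_{k-1,j}$ and a fixed $e$ with $J_ke\ne0$. Let $v$ add $e$ to column $j$ of $M_k$ and $-\bar ge$ to $b_k$. Since $z_k$ is affine in these parameters, $|H(v,v)|\lesssim|g^\circ|^2$. By \eqref{g},
\begin{equation}\label{hsmall}
|h_{k-1,j}^\circ|\lesssim\nu .
\end{equation}
For $k=1$, evaluating at $p$ shows that all inputs are equal, which is the desired contradiction. So let $k>1$. By (T2), $v(p)\in E$. Moving from $p$ along $v(p)$ leaves $z_k$ unchanged on the data, and changes $\partial f(x_1)/\partial h_{k-1,j}$ at the rate $J_ke\neq0$. By (T3), column $j$ of $J_kM_k$ is nonzero at $p$.

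Next write $z=z_{k-1,j}$, take $g=\sigma'(z)$, and let $e$ be column $j$ of $M_k$. Let $v$ add $1$ to $b_{k-1,j}$ and $-\bar ge$ to $b_k$. By \eqref{g} and \eqref{hsmall}, both $\sigma(z)$ and $\sigma'(z)$ are constant on the data at $p$. Our hypothesis makes $(\sigma,\sigma'):\R\to\R^2$ an injective immersion. Hence $z^\circ=0$ at $p$, and $|z^\circ|\lesssim\nu+|g^\circ|$ nearby. By the chain rule,
\[
H(v,v)=O(|g^\circ|^2)+\sum_\alpha\sigma''(z_\alpha)\Big\langle e,\frac{\partial L}{\partial z_k(x_\alpha)}\Big\rangle
=O\big(|g^\circ|^2+|z^\circ|+|\nabla_{b_k}L|\big).
\]
This is $O(\nu+|g^\circ|)$. Now \eqref{g} gives $|g^\circ|\lesssim\nu$, so $|H(v,v)|\lesssim\nu$ and $v(p)\in E$. If $\sigma'(z)$ vanished at $p$, then (T3) would force $\sigma''(z)=0$, which is excluded. So column $j$ of $J_{k-1}$ is nonzero and independent of the data point. This completes the induction.
\end{proof}

\section{Underparameterized regime}\label{under}

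In this section $\sigma=\tanh$. A \emph{Morse--Bott minimum} is a point of a manifold of critical points at which the Hessian is positive definite in the normal directions. It is a local minimum, and trajectories which converge to it do so exponentially fast.

\begin{theorem}\label{main}
Let $n>4d$. For almost all inputs, almost all labels, and almost every initialization, gradient flow either tends to infinity or converges to a Morse--Bott minimum. In particular, the set of all saddle points of $L$ is not attracting.
\end{theorem}

\subsection{Generic inputs}

The first step replaces values on the data by functions of $x$. It extends a dimension count of the kind used by Sontag \cite{sontag} from points to arcs.

\begin{lemma}\label{inputs}
Let $\varphi(s,x)$ be analytic on $\R^N\times\R^{m_0}$, with $N<n$. For almost all $(x_1,\dots,x_n)$ and every analytic arc $s(\eps)$,
\[
\min_\alpha\ord_\eps\varphi(s(\eps),x_\alpha)=\min_x\ord_\eps\varphi(s(\eps),x).
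\]
\end{lemma}

\begin{proof}
Restrict $s$ to a compact cube and the inputs to a ball. The ring of functions analytic near the cube is Noetherian \cite{frisch}. So finitely many of the functions $\varphi(\cdot,x)$ generate the ideal of all of them. Collect these in a vector $\varphi_*$. Let $\Sigma$ be the closure of the graph of $\varphi_*/|\varphi_*|$ over $\{\varphi_*\ne0\}$. It is definable, of dimension at most $N$.

For each $x$, the quotient $\varphi(s,x)/|\varphi_*(s)|$ extends continuously to $\Sigma$. The extension $\tilde\varphi(\varsigma,x)$ is definable. If $\varphi$ does not vanish identically along an arc, then its leading coefficient along that arc is a nonzero multiple of some $\tilde\varphi(\varsigma,\cdot)$. By curve selection every $\varsigma\in\Sigma$ arises in this way, so each $\tilde\varphi(\varsigma,\cdot)$ is a nonzero analytic function.

The set of $(\varsigma,x_1,\dots,x_n)$ with $\tilde\varphi(\varsigma,x_\alpha)=0$ for all $\alpha$ therefore has dimension at most $N+n(m_0-1)<nm_0$. Its projection to the space of inputs is null.
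\end{proof}

We fix inputs for which this holds for each coordinate of $\varphi=Df_\theta v-Df_pw$, where $s=(\theta,v,p,w)\in\R^{4d}$ and $D$ is the derivative in the parameters. In particular, evaluation on the data is injective on $\im Df_p$ for every $p$.

\subsection{Independence of neurons}

Fix $p$, and regard the $z_{kj}$ as functions of $x$. Negating the incoming weights, bias and outgoing weights of a hidden neuron is an isometry of $\R^d$ which preserves $f$. These isometries generate a finite group, so we may assume that no two nonconstant $z_{kj}$ in a hidden layer are negatives of each other.

Divide the nonconstant neurons of each hidden layer into \emph{classes} $c$ having the same function $z_c$. Each input and each output coordinate is a class by itself. Let $K_0=\R(x)$, and let $K_k$ be the field generated over $K_{k-1}$ by the $h_{kj}$.

The pole argument in the next proof goes back to work on identifiability of networks; see \cite{fefferman}.

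\begin{lemma}\label{indep}
In each hidden layer $k$, the functions $1$ and $\sigma^{(s)}(z_c)$, for all classes $c$ and all $s\ge0$, are linearly independent over $K_{k-1}$.
\end{lemma}

\begin{proof}
Assume the lemma below layer $k$. In each layer up to $k$, choose integer combinations of the functions $2z_c$ which form a basis of the group they generate modulo constants. Call all the chosen functions $u_1,\dots,u_N$.

They are linearly independent over $\mathbb Q$ modulo constants. Indeed, take a relation whose highest layer is $i\ge2$. Its part from layer $i$ is a real combination of $1$ and the $h_{i-1,j}$, and lies in $K_{i-2}$. By induction this part is constant, contrary to the choice of basis. A relation within the first layer is excluded by the same choice.

Independence persists when we adjoin the coordinates of $\lambda x$, for all but countably many real $\lambda$. Ax's theorem \cite{ax} states that for analytic functions which are linearly independent over $\mathbb Q$ modulo constants, the field generated by them and their exponentials has transcendence degree at least their number plus their Jacobian rank. Here this bound is $N+2m_0$. The field is generated by $x$, $e^{\lambda x}$ and the $e^{u_i}$, so these are algebraically independent.

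Thus $K_k=K_{k-1}(X)$, where $X$ is the tuple of exponentials from layer $k$, and its entries are independent variables. For each class, $e^{2z_c}=a_cX^{e_cn_c}$, with $a_c>0$, an integer $e_c\ge1$ and a primitive integer vector $n_c$. The function $\sigma^{(s)}(z_c)$ has poles of order exactly $s+1$ along $a_cX^{e_cn_c}=-1$, and no others in the torus.

Given a nontrivial linear relation, choose a class occurring in it with $e_c$ maximal. Over the algebraic closure of $K_{k-1}$, consider the irreducible hypersurface
\[
X^{n_c}=a_c^{-1/e_c}\exp(\pi\sqrt{-1}/e_c).
\]
A class $c'$ in the relation has a pole along it only if $n_{c'}=\pm n_c$ and $e_{c'}/e_c$ is an odd integer. Then $e_{c'}=e_c$, and comparing the constants gives $z_{c'}=\pm z_c$, so $c'=c$. Hence the pole of highest order cannot cancel.
\end{proof}

\subsection{The limit of a typical trajectory}

Let $\mathcal B$ consist of all sums of weights and all differences $z_{kj}(x)-z_{kj'}(x')$ with $x,x'$ rational. Fix labels for which Lemma \ref{labels} and the proof of Theorem \ref{collapse} apply. Let $p$ be the limit of a typical trajectory, and put $\mathcal T=\im Df_p$.

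By Lemma \ref{labels}(i), $\mathcal T=Df_p\,\Xi$. For $\xi\in\Xi$, the function $dz_{kj}(\xi)$ is constant if $z_{kj}$ is constant, and otherwise depends only on the class of $j$. Moreover, a sum of weights which vanishes at $p$ has zero derivative along $\xi$.

Along an analytic arc $\theta(\eps)$ from $p$, we expand in $\eps$. The coefficients of $z_k(\theta)$ lie in $K_{k-1}$, and those of $h_k(\theta)$ lie in $K_k$. For such a series $g$ we write $|g|=\eps^{\ord g}$, and $O(\cdot)$ refers to this size. Lemmas \ref{labels}(ii) and \ref{inputs} give, for every analytic $v(\eps)$,
\begin{equation}\label{key}
Df_\theta v\in\mathcal T[[\eps]]+O\big(\sqrt{\nu\,|H(v,v)|}+\nu\big).
\end{equation}
By curve selection, an estimate $|H(v,v)|\lesssim\nu$ for an analytic vector field holds near $p$ as soon as it holds along every such arc.

Put $\beta_{kj}=\partial f/\partial z_{kj}$ and $\gamma_{kj}=\partial f/\partial h_{kj}$. These are vector valued functions of $x$, taken at $p$ unless an argument $\theta$ is shown. A class as a subscript denotes the sum over that class. A \emph{transfer} out of layer $k$ is a direction which adds $1$ to $(M_{k+1})_{ij}$ and $-1$ to $(M_{k+1})_{ij'}$, where $j\ne j'$ lie in one class.

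\begin{lemma}\label{structure}
The following hold in every hidden layer $k$.
\begin{enumerate}
\item No neuron is constant.
\item $\gamma_c\ne0$ for every class $c$.
\item Along every analytic arc from $p$, each $\zeta_j=z_{kj}(\theta)-z_{kj}(p)$ is $O(\sqrt\nu)$.
\item Every transfer out of layer $k$ lies in $E$, and $\gamma_{kj}\ne0$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the statements for the hidden layers above $k$. We use $i$ for neurons of layer $k+1$ and $j$ for neurons of layer $k$, and drop the layer from the subscripts. Put $M_{ic}=\sum_{j\in c}(M_{k+1})_{ij}$.

Call a \emph{monomial} the product of a standard basis vector of $\R^{m_\ell}$ with one factor $1$ or $\sigma^{(s)}(z_c)$ from each hidden layer above $k$. By Lemma \ref{indep}, the monomials are linearly independent over $K_k$. Let $B$ be the real span of those in which every factor is a first derivative. The chain rule gives $\beta_i,\gamma_j\in B$. By induction each $\beta_i$ is nonzero, and the sums of the $\beta_i$ over the classes of layer $k+1$ are linearly independent.

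Extend any linear form $\pi:B\to\R$ to a $K_k$-linear map $K_{\ell-1}^{m_\ell}\to K_k$ which kills the other monomials. It kills the derivatives of $f$ with respect to all parameters above layer $k+1$. So for $\xi\in\Xi$,
\begin{equation}\label{proj}
\pi(Df_p\xi)=\text{const}+\sum_c\Big(\sum_i\pi(\beta_i)\,dM_{ic}(\xi)\Big)\sigma(z_c)+\sum_c\pi(\gamma_c)\,dz_c(\xi)\,\sigma'(z_c),
\end{equation}
where $c$ runs over the classes of layer $k$ and $dz_c(\xi)\in K_{k-1}$. In particular, by Lemma \ref{indep},
\begin{equation}\label{lower}
\pi(\mathcal T)\cap K_{k-1}\subset\R .
\end{equation}
Also, by (3) for the higher layers, along any arc we have
\begin{equation}\label{unit}
\pi(\beta_i(\theta)),\ \pi(\gamma_j(\theta))\in\R[[\eps]]+O(\sqrt\nu).
\end{equation}

(1) Suppose that neuron $j$ is constant. Fix $i$, and choose $\pi$ with $\pi(\beta_i)=1$. Let $v$ add $1$ to $(M_{k+1})_{ij}$ and subtract $h_j(\theta)(x_1)$ from $b_{k+1,i}$. With $g=h_j(\theta)-h_j(\theta)(x_1)$, we have
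\[
Df_\theta v=\beta_i(\theta)g,\qquad |H(v,v)|\lesssim|g|^2 .
\]
The coefficients of $g$ lie in $K_{k-1}$ and vanish at $x_1$. By \eqref{lower}, a nonzero one cannot lie in $\pi(\mathcal T)$. Applying $\pi$ to \eqref{key} therefore gives $|g|\lesssim\sqrt\nu\,|g|+\nu$, so $|g|\lesssim\nu$. By (T2), $v(p)\in E$.

Along $v(p)$ the function $\gamma_j$ changes at the rate $\beta_i\ne0$. By (T3), $\gamma_j\ne0$. Now $\mathcal T$ contains $\gamma_j\sigma'(z_j)h_{k-1,j'}$ for every $j'$. Choosing $\pi$ with $\pi(\gamma_j)=1$, we see from \eqref{lower} that $h_{k-1}$ is constant. This is absurd if $k=1$. Otherwise $f_p$ is constant, which was excluded in the proof of Theorem \ref{collapse}.

(2) By Lemma \ref{indep}, $M_{ic}$ depends only on the class of $i$. So if $\gamma_c=\sum_i\beta_iM_{ic}$ vanishes, then all $M_{ic}$ vanish. Their derivatives along $\Xi$ then vanish too, and \eqref{proj} has no term in $\sigma(z_c)$. This contradicts $\beta_i\sigma(z_c)\in\mathcal T$.

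(3) Fix a class $c$. Let $\pi_c:K_k\to K_{k-1}$ be a $K_{k-1}$-linear map which sends $\sigma''(z_c)$ to $1$ and kills the other functions in Lemma \ref{indep}. By \eqref{proj}, it kills $\pi(\mathcal T)$. For $j\in c$, Taylor's formula gives
\[
\pi_c\big(\sigma'(z_j(\theta))\big)=\zeta_j,\qquad \pi_c\big(h_j(\theta)\big)=\tfrac12\zeta_j^2 .
\]

First suppose $\gamma_j\ne0$, and choose $\pi$ with $\pi(\gamma_j)=1$. For $v=\partial/\partial b_{kj}$, \eqref{key} gives
\[
\gamma_j(\theta)\,\sigma'(z_j(\theta))\in\mathcal T[[\eps]]+O(\sqrt\nu).
\]
Applying $\pi_c\pi$ and using \eqref{unit}, we get $\zeta_j=O(\sqrt\nu)$.

By (2), this covers at least one $j'\in c$. For any other $j\in c$, let $v$ be the transfer from $j'$ to $j$ in row $i$, and choose $\pi$ with $\pi(\beta_i)=1$. Then
\[
Df_\theta v=\beta_i(\theta)\big(h_j(\theta)-h_{j'}(\theta)\big),\qquad |H(v,v)|\lesssim|\zeta_j-\zeta_{j'}|^2 .
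\]
Applying $\pi_c\pi$ to \eqref{key}, and using \eqref{unit} again, gives
\[
|\zeta_j^2-\zeta_{j'}^2|\lesssim\sqrt\nu\,|\zeta_j-\zeta_{j'}|+\nu .
\]
Since $\zeta_{j'}=O(\sqrt\nu)$, it follows that $\zeta_j=O(\sqrt\nu)$.

(4) By (3), every transfer $v$ has $|H(v,v)|\lesssim\nu$, and so lies in $E$. A transfer to $j$ changes $\gamma_j$ at the rate $\beta_i\ne0$, so $\gamma_j\neq0$ by (T3). If $j$ is alone in its class, use (2) instead.
\end{proof}

\subsection{Local minima}

\begin{proof}[Proof of Theorem \ref{main}]
Let $p$ be as above, and let $V$ be the span of all transfers. By Lemma \ref{structure} and (T4), $p+V$ consists of critical points. By (T1), $H(p)$ is positive semidefinite. It remains to show that $\ker H(p)\subset V$. Lemma \ref{indep} shows that
\begin{equation}\label{inV}
dz_{kj}(v)=0\ \text{ for all $j$ and all }1\le k\le\ell\quad\Longrightarrow\quad v\in V ,
\end{equation}
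since such a $v$ changes no bias and no sum $M_{ic}$.

Let $Z\supset V$ be the linear space of parameters for which the biases and the sums $M_{ic}$ depend only on the class of $i$. It contains $p$. On $Z$ the neurons of each class agree, and $F$ factors through $Z/V$. Formula \eqref{proj} holds for all $\xi\in Z$, because no neuron is constant. So if $\xi\in Z$ and $Df_p\xi=0$, then every $dz_c(\xi)$ vanishes, and $\xi\in V$ by \eqref{inV}. Thus $F$ is an immersion on $Z/V$ at the coset of $p$.

We now discard one more null set of labels. For each coset $a\in Z/V$ at which $F$ is an immersion, let $N_a$ be the orthogonal complement of the image of its differential. For $\theta\in a$ and $\eta\in N_a$, put
\[
H(\theta,\eta)=2DF(\theta)^TDF(\theta)-2\langle\eta,D^2F(\theta)\rangle .
\]
This is the Hessian of $L$ for the labels $F(a)+\eta$. Let $r(a)$ be its largest rank on $a\times N_a$. The vectors $\eta$ for which this rank is not attained at any $\theta\in a$ form a proper algebraic subset of $N_a$. The corresponding pairs $(a,\eta)$ form a null set in the bundle of the spaces $N_a$, whose dimension equals that of the space of labels. Their image under $(a,\eta)\mapsto F(a)+\eta$ is therefore null. There are finitely many possible divisions into classes, so we may assume that $y$ avoids all these images.

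Take $a=p+V$ and $\eta=y-F(p)\in N_a$. By (T4), a minor of $H$ which vanishes at $p$ vanishes on $a$. Hence $H(p)$ has rank $r(a)$. For $\eta'\in N_a$ and small $s$ of either sign, $H(p,\eta+s\eta')$ has $r(a)$ positive eigenvalues and rank at most $r(a)$. It is thus positive semidefinite, and this forces
\[
\langle\eta',D^2F(p)(v,w)\rangle=0\qquad\text{for all }v\in\ker H(p),\ w\in\R^d,\ \eta'\in N_a .
\]

Fix $v\in\ker H(p)$. Taking $\eta'=\eta$ and $w=v$ gives $DF(p)v=0$, so $Df_pv=0$. Moreover $D^2F(p)(v,w)\in\im DF(p)$ for all $w$. By Lemma \ref{inputs}, along the arc $\theta=p+\eps v$ we have
\[
Df_\theta w\in\mathcal T[[\eps]]+O(\eps^2)\qquad\text{for every }w.
\]
All $\gamma_{kj}$ are nonzero. So the first case of the proof of Lemma \ref{structure}(3) applies to every neuron, layer by layer from the top, with $\eps^2$ in place of $\sqrt\nu$. It gives $\zeta_j=O(\eps^2)$, that is, $dz_{kj}(v)=0$ for every hidden neuron. By \eqref{inV}, $v\in V$.
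\end{proof}

\section{Very wide regime}\label{wide}

Call a network \emph{very wide} if every hidden layer has width at least $n$. We show that attracting saddles occur however wide the network is.

\subsection{A criterion for attraction}

\begin{lemma}\label{funnel}
Let $u,e$ be vector valued analytic maps vanishing at $p$. Suppose that $(u,e)$ is a submersion and that $Du\,De^T=0$ at $p$. Suppose that near $p$,
\[
L=L(p)+|e|^2+\sum_{|I|=k}c_I(\theta)\,u^I,
\]
with $k\ge3$ odd and $c_I$ analytic. Put $P(u)=\sum c_I(p)u^I$ and $G=Du\,Du^T(p)$. Let $O$ be a closed orthant such that $P>0$ on $O\setminus\{0\}$. Assume that the maximum of $\langle G^{-1}u,u\rangle$ on $O\cap\{P=1\}$ is not attained on $\partial O$.

Then every neighborhood of $p$ contains a nonempty open set whose trajectories converge, within that neighborhood, to saddles in $\{u=e=0\}$.
\end{lemma}

\begin{proof}
Change $u$ linearly so that $G=I$. On the unit sphere, the minimum of $P$ over the cone $O$ is smaller than all its values on $\partial O$. Choose a regular value $c$ in between. With $\rho=|u|$, consider the region
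\[
u\in O\setminus\{0\},\qquad P(u/\rho)<c,\qquad |e|<\rho^{k-1}.
\]
In its closure, as $\theta\to p$,
\[
\dot u=-\nabla P(u)+o(\rho^{k-1}),\qquad \dot e=-2De\,De^Te+o(\rho^{k-1}),\qquad|\dot\theta|\lesssim\rho^{k-1}.
\]
Euler's identity gives $-\dot\rho\asymp\rho^{k-1}$. Where $P(u/\rho)=c$, the function $P(u/\rho)$ decreases, since $c$ is a regular value. Where $|e|=\rho^{k-1}$, the norm $|e|$ decreases at a rate comparable to $\rho^{k-1}$, while $\rho^{k-1}$ changes at the smaller rate $O(\rho^{2k-3})$.

So a trajectory cannot leave the region while it is near $p$. Its length is $O(\rho(0))$, so it stays near $p$ if it starts close enough. It converges to a point with $u=e=0$. Near that point $L-L(p)$ takes both signs on $\{e=0\}$, because $k$ is odd.
\end{proof}

The conditions on $O$ are stable under small changes of $P$ and of the quadratic form, and are unaffected by positive rescaling of either. We will use the identity
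\begin{equation}\label{split}
L=L_0+|e_1|^2-2\langle y^\circ,F\rangle+|F^\circ|^2,\qquad e_1=\sqrt n\,(\bar F-\bar y).
\end{equation}

\subsection{Attracting saddles}

\begin{theorem}\label{flat}
Let $\sigma$ be increasing and nonpolynomial, with $\sigma(0)=0$ and $\sigma'(s_0)=0$ for some $s_0$. Consider a very wide network of depth $\ell\ge4$. Suppose the inputs are distinct and $y_\alpha\ne\bar y$ for all $\alpha$. Then a nonempty open set of initializations converges to saddles in $\Col$.
\end{theorem}

\begin{proof}
We have $\sigma(s_0+s)=\sigma(s_0)+cs^k+O(s^{k+1})$, with $c>0$ and $k\ge3$ odd. Choose $w$ such that every $r_\alpha=\langle w,y^\circ_\alpha\rangle$ is nonzero. Note that $r\perp\mathbf 1$.

For distinct points $x_\alpha$, the vectors $(\sigma(a\cdot x_\alpha+b))_\alpha$ span $\R^n$. To see this, choose $b$ at which no derivative of $\sigma$ vanishes, and differentiate at $a=0$ in a direction which separates the points. This gives a Vandermonde matrix. So we can choose the first $\ell-3$ layers to make the vectors $h_{\ell-3}(x_\alpha)$ linearly independent.

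The matrix $X$ with columns $h_{\ell-2}(x_\alpha)$ can then be any small matrix. For small $\eps,\delta>0$, choose it so that
\[
X^TX=\eps\big(I-(1-\delta)rr^T/|r|^2\big).
\]
Complete the point $p$ by taking $M_{\ell-1}=0$, $b_{\ell-1}=s_0\mathbf 1$, all columns of $M_\ell$ equal to $-w$, and $b_\ell$ such that $\bar F=\bar y$.

Put $u_{j\alpha}=z_{\ell-1,j}(x_\alpha)-s_0$ and $e=e_1$. At $p$, the differential $Du$ involves only layer $\ell-1$, and $De$ involves only layer $\ell$. By \eqref{split}, $L$ has the form in Lemma \ref{funnel}, with
\[
P=2c\sum_{j,\alpha}r_\alpha u_{j\alpha}^k,\qquad G=I\otimes(\mathbf 1\mathbf 1^T+X^TX).
\]
Let $O=\{r_\alpha u_{j\alpha}\ge0\text{ for all }j,\alpha\}$. As $\delta\to0$, the form $\eps\delta|r|^2\langle G^{-1}u,u\rangle$ converges to $\sum_j(\sum_\alpha r_\alpha u_{j\alpha})^2$. By H\"older's inequality in $\alpha$ and then in $j$, this limit is maximal on $O\cap\{P=1\}$ only when all $|u_{j\alpha}|$ are equal. That point is interior to $O$, so Lemma \ref{funnel} applies for small $\delta$.
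\end{proof}

\begin{theorem}\label{special}
Let $\sigma=\tanh$, $m_0=m_\ell=1$ and $m_1\ge2$, with the depth and the other widths arbitrary. Suppose that
\[
\bar x=0,\qquad\sum_\alpha y^\circ_\alpha x_\alpha=\sum_\alpha y^\circ_\alpha x_\alpha^2=0,\qquad\sum_\alpha y^\circ_\alpha x_\alpha^3\ne0 .
\]
Then a nonempty open set of initializations converges to saddles in $\Col$. For $\ell\ge3$, these saddles can be taken arbitrarily close to the core.
\end{theorem}

An example is $x=(-2,-1,1,2)$, $y=(-1,2,-2,1)$.

\begin{proof}
At $p$, let $M_1$ and all hidden biases vanish, and let $b_\ell=\bar y$. Let $M_2$ have a single nonzero row $a$, proportional to $(1,\delta,\dots,\delta)$, joined to the output by a single path of nonzero weights. All these weights may be as small as we like. If only $w=M_1$ is varied, the output is
\[
\bar y+\chi\Big(\sum_ja_j\tanh(w_jx)\Big),
\]
where $\chi$ is odd and $\chi'(0)\ne0$.

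Consider $L-L_0-e_1^2$. By \eqref{split} and the conditions on the data, its Taylor expansion at $w=0$ begins with the square of a nonzero linear form in $w$, for all nearby values of the other parameters. At $p$ this form is a multiple of $a\cdot w$. The splitting lemma in the direction $a$ gives
\[
L=L_0+e_1^2+e_2^2+\tilde L .
\]
Here $de_2(p)$ is a nonzero multiple of $a\cdot dw$. The function $\tilde L$ depends on $w$ only through its orthogonal projection to $a^\perp$, and vanishes to third order where that projection is zero.

Let $u$ consist of the last $m_1-1$ coordinates of the projection, and let $e=(e_1,e_2)$. Since $\bar x=0$, we have $Du\,De^T=0$ at $p$. The cubic term of $\tilde L$ at $p$ is a nonzero multiple of the restriction of $\sum a_jw_j^3$ to $a^\perp$. Hence
\[
P\ \propto\ \sum u_j^3-\delta^2\Big(\sum u_j\Big)^3,\qquad\langle G^{-1}u,u\rangle=|u|^2+\delta^2\Big(\sum u_j\Big)^2 .
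\]
On $\{u\ge0,\ \sum u_j^3=1\}$, the norm $|u|$ is maximal only when all $u_j$ are equal. So Lemma \ref{funnel} applies for small $\delta$, with the positive or the negative orthant.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Comparison of critical loci}

The loci $C\subset S\subset\Col$ lie at the same level of $L$, but they behave differently under gradient flow. The first two are never attracting. The reason is that $L$ is quadratic in the output layer, and no property of the data is involved.

For $\Col$, both the activation and the labels matter. Take a very wide network of depth at least $4$, with $n\ge2$ distinct inputs and an increasing nonpolynomial activation fixing $0$. For almost all labels, Theorems \ref{collapse} and \ref{flat} give
\[
\Col\text{ is attracting}\iff\sigma'\text{ has a zero}.
\]
For $\tanh$, attracting saddles do occur on special data, arbitrarily close to $C$. Their local model is a small perturbation of a sum of cubes, so Cooper's example $x^3+y^3$ describes something that happens in actual networks. With more than $4d$ generic data points, no set of saddles is attracting.

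\subsection{Conclusion}

For analytic activations, we have shown that the core locus is not attracting. For $\tanh$ networks with enough generic data, we have shown that gradient flow almost surely converges only to local minima, although the strict saddle property fails.

Several questions remain. Theorems \ref{star} and \ref{collapse} hold at every width, but Theorem \ref{main} uses $n>4d$, through Lemma \ref{inputs}. We do not know whether an overparameterized $\tanh$ network with generic data can have attracting saddles below the level $L_0$. We have not excluded divergence to infinity, and the local minima in Theorem \ref{main} need not be global. Finally, our proofs do not cover discrete gradient descent, or activations that are smooth but not analytic.

\end{document}
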